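# Efficient estimation of one or two indices when the design density is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the conditional distribution of a response, given a $p$-variate design, depends only on $q<p$ linear indices, through an unknown link. Efficiency theorems for the indices usually restrict the density of the projected design, or discard data where it is low. We assume only that the design has a density, that the model with known link is differentiable in quadratic mean in its slopes and intercepts, and that the efficient information is nonsingular. For $q=1$ and $q=2$ we construct one estimator that attains the semiparametric information bound at each such distribution. For $q\ge3$ no estimator is even root-$n$ consistent at all of them. The failure occurs already with continuously differentiable links and continuous design densities bounded away from zero on a cube. For that class, with binary responses, the best rate has exponent $2/(q+2)$.

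*AMS 2020 subject classifications.* Primary 62G05; secondary 62G20, 62G08.

*Key words and phrases.* Bandwidth choice, design density, dimension reduction, information bound, single index model, trimming.

## 1. Introduction

A multivariate design usually becomes sparse when it is projected. Hall, Marron, Neumann and Titterington (1997) drew attention to this, and objected to the theoretical device of leaving out observations near the ends of the projected support. They worked out what sparseness does to a curve estimator. For a uniform design on a cube of dimension three or more, and a typical direction, the mean integrated squared error of local linear smoothing is of larger order than the classical $n^{-4/5}$, even with the best local bandwidth. In a single index model, however, the curve is estimated mainly in order to find the direction. That leaves a basic question. Can all the information about the direction be recovered, however low or irregular the design density is?

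We answer this question for projections of every dimension $q$. The model states that a response $Y$ depends on a $p$-vector $Z$ only through $q$ unknown linear combinations. We require that $Z$ have a density, and that the information bound be defined and finite. More precisely, the model with known link is to be differentiable in quadratic mean, with nonsingular efficient information. If $q\le2$, one estimator attains the bound at every such distribution. It needs no lower bound, upper bound, continuity or tail condition on the design density, and no further derivative of the link. If $q\ge3$, every estimator fails to be root-$n$ consistent at some such distribution. The counterexamples have design densities bounded away from zero on a cube, and the failure is caused by roughness.

Root-$n$ and efficient estimation of indices have been studied by Härdle, Hall and Ichimura (1993), Ichimura (1993), Klein and Spady (1993), Delecroix, Härdle and Hristache (2003), Ma and Zhu (2013) and Kuchibhotla and Patra (2020), among others. See Xu, Jia, Chen and Chen (2026) for recent work. The efficiency theorems known to us assume more than is needed to define the bound. Typically they need further derivatives of the link, smoothness of the conditional mean of $Z$ given the index, and either trimming conditions or a lower bound on the projected density. For smoother links and suitably regular designs, Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan, Juditsky and Spokoiny (2008) reach the root-$n$ rate, up to logarithms, for $q\le3$ and $q\le4$ respectively.

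Whether assumptions of this kind can be removed depends on the model. Stone (1975) showed that finite Fisher information suffices for the centre of a symmetric density, and Bickel (1982) extended the idea to other adaptive problems. Ritov and Bickel (1990) gave models in which the bound is finite but cannot be attained. Our results place index models with $q\le2$ in the first group and those with $q\ge3$ in the second.

Several ingredients are borrowed. If the design were known, the index and response would be sufficient for the link, which is the situation treated by van der Vaart (1988). We compare observations within narrow cells, as in differencing [Yatchew (1997)] and in tests of conditional independence [Neykov, Balakrishnan and Wasserman (2021); Kim, Neykov, Balakrishnan and Wasserman (2022)]. The last paper also controls the effect of binning by Hellinger distance. The final correction uses sample splitting, following Schick (1986) and Klaassen (1987). Our lower bound perturbs two nuisance functions with common random signs, in the manner of Ritov and Bickel (1990) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). A related factorization over clusters of design points is used by Aronow and Lopatto (2026).

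Two steps make it possible to dispense with the usual assumptions. One is an expansion of the binning bias that needs only quadratic mean differentiability. The other is an empirical bandwidth rule for the critical case $q=2$, where the bias and variance requirements only just overlap.

Section 2 states the efficiency theorem. The estimator is constructed in Section 3, and Section 4 treats $q\ge3$. Proofs are in Sections 5 and 6.

## 2. Attainment of the information bound

Write $Z=(V,W)$, with $V\in\mathbb R^q$ and $W\in\mathbb R^{p-q}$. We use the customary normalization of the indices,
$$U_\theta=V+\theta W,$$
and regard the $q\times(p-q)$ matrix $\theta$, read row by row, as a vector of length $d=q(p-q)$. The response may take values in any standard Borel space.

Let $F$ be the distribution of $Z$, and let the link $G(u,dy)$ be a Markov kernel from $\mathbb R^q$ to the response space. For $\alpha\in\mathbb R^q$ put
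$$P_{\theta,\alpha}(dz,dy)=F(dz)\,G(v+\theta w+\alpha,dy).\tag{2.1}$$
We observe independent copies $X_i=(Z_i,Y_i)$, $1\le i\le n$, from $P=P_{\theta_0,0}$. All of $\theta_0$, $F$ and $G$ are unknown. Put $U=U_{\theta_0}$. There are four conditions.

**(2.2)** Given $W$, the vector $V$ has a Lebesgue density.

**(2.3)** With $F$ and $G$ fixed, the family (2.1) is differentiable in quadratic mean at $(\theta_0,0)$. That is, for some square-integrable score $S=(S_1,S_2)$, and with $\xi=(\theta-\theta_0,\alpha)$,
$$\int\Big(\sqrt{dP_{\theta,\alpha}}-\sqrt{dP}-\tfrac12\,\xi^TS\sqrt{dP}\Big)^2=o(|\xi|^2).$$

**(2.4)** The matrix $I=E(\ell\ell^T)$ is nonsingular, where $\ell=S_1-E(S_1\mid U,Y)$.

**(2.5)** There is no $\theta\ne\theta_0$ for which $Y$ and $Z$ are independent given $U_\theta$.

Condition (2.2) permits $W$ to be discrete. If $Z$ has a density, only (2.3) and (2.4) need to be checked; see Remark 2.2.

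**THEOREM 2.1.** *Let $q=1$ or $2$, and $p>q$. The statistics $\hat\theta$ and $\hat I$ of Section 3 have the following property. For every $P$ satisfying (2.2)–(2.5),*
$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n I^{-1}\ell(X_i)+o_P(1),\tag{2.6}$$
*and $\hat I\to I$ in probability. In particular, $n^{1/2}(\hat\theta-\theta_0)$ is asymptotically $N(0,I^{-1})$.*

**REMARK 2.1** (Efficiency). Since $F$ does not vary in (2.1), $E(S\mid Z)=0$. Since $Y$ and $Z$ are independent given $U$, it follows that
$$E(\ell\mid Z)=0,\qquad E(\ell\mid U,Y)=0.\tag{2.7}$$
Scores for $F$ are functions of $Z$. Scores for $G$ have as their closed span the functions of $(U,Y)$ with zero mean given $U$. Thus $\ell$ is the efficient score; compare Ma and Zhu (2013). Expansion (2.6) is the standard characterization of a regular, efficient estimator [van der Vaart (1998), Lemma 25.23]. Here $I$ is the information in the whole design, including its sparsest parts.

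**REMARK 2.2** (Identifiability). If $Z$ has a density, then (2.3) and (2.4) imply (2.5). To see this, suppose $G(U,\cdot)=G_1(U_{\theta_1},\cdot)$ for $Z$ in a set $\Omega$ of probability one, and put $e=\theta_1-\theta_0$. The linear map
$$\Phi_s(v,w)=(v+s\theta_1w,\,(1-s)w)$$
preserves $U_{\theta_1}$ and carries $U$ into $U_{\theta_0+se}$. As $s\to0$, the law of $\Phi_s(Z)$ tends to $F$ in total variation. Hence the event $\{Z\in\Omega,\ \Phi_s(Z)\in\Omega\}$ has probability tending to one. On that event $P_{\theta_0+se,0}$ and $P$ coincide. Now (2.3) gives $e^TS_1=0$, and (2.4) gives $e=0$.

**REMARK 2.3** (Regression with independent errors). Let $Y=g(U)+\varepsilon$, where $\varepsilon$ is independent of $Z$ and has a density $\varphi$ with finite Fisher information $J$. Suppose that $g$ is Lipschitz, that $Z$ has a density with $E|W|^2<\infty$, and that $E\{\nabla g(U)\nabla g(U)^T\}$ is nonsingular. For $q=1$ the last condition just says that $g'(U)$ is not almost surely zero.

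By Rademacher's theorem, $g$ is almost surely differentiable at $U$. Dominated convergence then gives (2.3), with $S_1=-(\varphi'/\varphi)(\varepsilon)\,\nabla g(U)\otimes W$. Hence
$$I=J\,E\big\{\nabla g(U)\nabla g(U)^T\otimes\operatorname{cov}(W\mid U)\big\}.$$
This is nonsingular because $W$ has a density given $U$. So, for $q\le2$, Theorem 2.1 applies whatever the design density may be. This includes the prisms and ellipsoids of Hall, Marron, Neumann and Titterington (1997), for every $p$. The bound is the same as if $\varphi$ were known, since $E(S_1\mid U,Y)$ is a score for $g$.

The same argument verifies (2.2)–(2.5) for a binary response with success probability $g(U)$, provided $g$ is also bounded away from 0 and 1.

**REMARK 2.4** (Scope). Convergence in (2.6) holds for each fixed $P$, and we do not claim uniformity over all $P$. The model restricts the whole conditional law of $Y$; models that restrict only its mean are not treated. The estimator involves a grid search, and is not intended to be computationally economical.

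## 3. The estimator and its bandwidth

After a fixed Borel injection we may suppose that $Y\in[0,1)$. Given $\theta$ and a bandwidth $h$, assign an observation to the cell $A=\lfloor U_\theta/h\rfloor\in\mathbb Z^q$. Let $N_i$ be the number of observations in the cell containing $X_i$. For a bounded function $\Gamma$ of two observations, define
$$\hat Q_{\theta,h}(\Gamma)=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j\ne i:\,A_j=A_i}\Gamma(X_i,X_j).\tag{3.1}$$
Write $\hat M_{\theta,h}(f)$ for this statistic when
$$\Gamma(X_i,X_j)=f(Z_i,Y_i)-f(Z_j,Y_i).$$
It measures the dependence between $Y$ and $Z$ that remains within cells. When (3.1) is computed from a subsample, $n$ is replaced by the subsample size.

Let $\mathcal B_m$ consist of the half-open dyadic cubes of side $2^{-m}$ in $[-m,m)^p$. Let $\mathcal R_m$ consist of their products with the dyadic intervals of length $2^{-m}$ in $[0,1)$. List the members of $\bigcup_m\mathcal R_m$ as $R_1,R_2,\ldots$.

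We first define a pilot estimator. Put $\lambda=\min(1,nh^q)$ and
$$L(\theta)=\lambda^{-1}\Big\{\sum_k4^{-k}\hat M_{\theta,h}(1_{R_k})^2\Big\}^{1/2},\qquad\theta\in h\mathbb Z^d.$$
Let $\hat K$ be the least positive integer such that $L(\theta)\le h\log n$ at some grid point with $|\theta|\le\hat K$. Take $\hat K=1$ if there is none. Let $\tilde\theta$ minimize $L$ over the grid points with $|\theta|\le\hat K+1$.

**THEOREM 3.1.** *Assume (2.2)–(2.5). Then $\tilde\theta-\theta_0=O_P(h)$ in each of the following cases:*

*(a) $q\ge1$ and $h=n^{-1/\max(q,2)}$;*

*(b) $q\ge3$, the conditional density in (2.2) is uniformly bounded, and $h=n^{-2/(q+2)}$.*

Now let $q\le2$. We shall correct $\tilde\theta$ using $\hat M(\hat\ell)$, where $\hat\ell$ estimates $\ell$. The variance of this statistic is efficient if $nh^q\to\infty$. Its bias is $o(h)$, but at no known rate. When $q=2$, the ratio $h/n^{-1/2}$ must therefore diverge slowly enough for the unknown distribution. We choose it by estimating the roughness of the design.

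Let $h_-$ be the largest power of 2 not exceeding $n^{-1/2}$, and put
$$m_n=\lceil\log\log n\rceil,\qquad h_+=2^{m_n}h_-,\qquad s=n^{-1/4}.$$
Divide the sample into halves, and divide the first half into three nearly equal parts.

1. From the first part compute $\tilde\theta$, as in Theorem 3.1(a).

2. Group the second part into the cells defined by $(\tilde\theta,h_+)$. For each cube $B$, let $\nu_B(z)$ be the proportion of observations in the cell of $z$ that have $Z_i\in B$. Take $\nu_B=0$ in empty cells.

3. From the third part compute $\hat D_m=\hat Q_{\tilde\theta,h_-}(\Gamma_m)$, where
$$\Gamma_m(X_i,X_j)=\sum_{B\in\mathcal B_m}(1_B-\nu_B)(Z_i)\,(1_B-\nu_B)(Z_j).$$
Let $\hat m$ be the largest $m\le m_n$ with $\hat D_m\le2^{-m^2}$, or 1 if there is none. The bandwidth is $\hat h=2^{\hat m}h_-$.

4. From the third part also compute the empirical probabilities $\hat P(R)$, and the vectors $\hat c(R)$ with components
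$$\hat c_j(R)=-s^{-1}\hat M_{\tilde\theta+se_j,\,h_+}(1_R).$$
Here $e_1,\ldots,e_d$ are the coordinate vectors. Retain those $R\in\mathcal R_{\hat m}$ with $\hat P(R)\ge|\mathcal R_{\hat m}|^{-2}$. Summing over them, put
$$\hat\ell=\sum_R\frac{\hat c(R)}{\hat P(R)}\,1_R,\qquad\hat I=\sum_R\frac{\hat c(R)\hat c(R)^T}{\hat P(R)}.$$

5. From the second half of the sample compute
$$\tilde\theta+\hat I^{-1}\hat M_{\tilde\theta,\hat h}(\hat\ell),\tag{3.2}$$
using a generalized inverse if necessary.

Repeat with the halves interchanged, and let $\hat\theta$ be the average of the two versions of (3.2). Either version of $\hat I$ may be used in Theorem 2.1.

**REMARK 3.1.** The estimated score is set to zero outside the retained rectangles. The proof shows that the probability of this region tends to zero automatically, so that no trimming condition is needed.

## 4. Three or more indices

Let $\mathcal T$ be the set of triples $(\theta_0,\rho,g)$ in which

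- $\theta_0\in\mathbb R^d$;
- $\rho$ is a continuous probability density on $[0,1]^p$, with $\frac12<\rho<2$;
- $g$ is continuously differentiable on $\mathbb R^q$, with bounded gradient and $\frac14<\inf g\le\sup g<\frac34$.

Give $\mathcal T$ the metric induced by $|\theta_0|+\|\rho\|_\infty+\|g\|_\infty+\|\nabla g\|_\infty$. It is an open subset of a complete metric space, and so a Baire space. Let $Z$ have density $\rho$. In the *binary model*, $Y$ given $Z$ is Bernoulli with mean $g(U)$. In the *normal model* it is $N\{g(U),1\}$.

**THEOREM 4.1.** *Let $p>q\ge3$. Put $\gamma=2/(q+2)$ in the binary model, and $\gamma=\max\{2/(q+2),1/4\}$ in the normal model. Let $\check\theta_n$ be any sequence of estimators, and let $\epsilon_n\downarrow0$. Then there is a dense $G_\delta$ subset of $\mathcal T$, at each point of which (2.2)–(2.5) hold and*
$$P\big(|\check\theta_n-\theta_0|>\epsilon_nn^{-\gamma}\big)>\tfrac13\quad\text{for infinitely many }n.$$
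*In particular, since $\gamma\le2/5$, no estimator is root-$n$ consistent at every distribution satisfying (2.2)–(2.5).*

**REMARK 4.1** (Sharpness). By Theorems 2.1 and 4.1, an estimator that is efficient throughout (2.2)–(2.5) exists if and only if $q\le2$. Theorem 3.1(b) applies at all points of $\mathcal T$ that satisfy (2.4). The exponent $2/(q+2)$ is therefore exact in the binary model for all $q\ge3$, and in the normal model for $3\le q\le6$. We have not determined whether the rate $n^{-1/q}$ in Theorem 3.1(a) can be improved when $q\ge3$ and unbounded densities are allowed.

## 5. Proofs of Theorems 2.1 and 3.1

Steps (i)–(iii) develop properties of the cell statistic, and Step (iv) proves Theorem 3.1. Steps (v)–(viii) prove Theorem 2.1.

We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the norm of $L^2(P)$. Bounded functions are defined everywhere, and $\|\cdot\|_\infty$ is the supremum norm. Constants may depend on $P$. Put
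$$t=\theta-\theta_0,\qquad\delta=|t|+h.$$
Dependence on $\theta$, $h$ and $n$ is often suppressed.

**Step (i). Cell counts and moments.** Let $\pi(z)$ be the probability of the cell containing $z$, and put
$$\kappa(z)=E\{1-1/N_1\mid A_1=A(z)\}.$$
Given $A_1$, the variable $N_1-1$ is binomial with parameters $n-1$ and $\pi$. Hence, for $n\ge2$,
$$\tfrac18\min(1,n\pi)\le\kappa\le\min(1,n\pi),\qquad1-\kappa\le(n\pi)^{-1}.\tag{5.1}$$
For $h\le1$, counting the cells that meet $[-K,K]^q$ gives
$$P(\pi\le\epsilon h^q)\le P(|U_\theta|>K)+\epsilon(2K+2)^q.\tag{5.2}$$
Thus $h^q/\pi(Z)$ is bounded in probability, uniformly for bounded $\theta$. Consequently $\lambda/\kappa(Z)$ is bounded in probability, and $\kappa(Z)\to1$ in probability if $nh^q\to\infty$.

Let $\Gamma$ take values in a separable Hilbert space with norm $|\cdot|$, and put $\Lambda=\min(1,n\sup\pi)$. We claim that, for $r\ge2$,
$$E|\hat Q(\Gamma)-E\hat Q(\Gamma)|^r\le C_r\|\Gamma\|_\infty^r\,n^{-r}(1+n\Lambda)^{r/2}.\tag{5.3}$$
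Deleting observation $i$ changes the double sum $n\hat Q$ by at most $3\|\Gamma\|_\infty1\{N_i\ge2\}$. The $i$th martingale difference of $n\hat Q$ equals that of this change. It is therefore bounded by $6\|\Gamma\|_\infty$. Its conditional second moment is at most $9\|\Gamma\|_\infty^2\Lambda$, because $N_i\ge2$ has probability at most $\Lambda$ given the other observations. Rosenthal's inequality for Hilbert-valued martingale differences [Pinelis (1994), Theorem 4.1] states that
$$E\Big|\sum d_i\Big|^r\le C_rE\Big\{\Big(\sum E_{i-1}|d_i|^2\Big)^{r/2}+\max_i|d_i|^r\Big\},$$
and (5.3) follows.

**Step (ii). Continuity of conditional expectations.** If $\theta_n\to\theta$, $h_n\to0$ and $\phi\in L^2(F)$, then
$$E(\phi\mid A_{\theta_n,h_n})\to E(\phi\mid U_\theta)\quad\text{in }L^2(F).\tag{5.4}$$
Since conditional expectations are contractions, it suffices to treat two cases.

If $\phi=\phi_1(U_\theta)$ with $\phi_1$ bounded and Lipschitz, then $\phi-\phi_1(h_nA_{\theta_n,h_n})\to0$ boundedly. This gives (5.4).

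Suppose instead that $\phi$ is bounded and $E(\phi\mid U_\theta)=0$. Let $\rho(v\mid w)$ be the density in (2.2). For any $\vartheta$, the signed measure $E[\phi\,1\{U_\vartheta\in\cdot\}]$ has density
$$\psi_\vartheta(u)=E\{\phi(u-\vartheta W,W)\,\rho(u-\vartheta W\mid W)\}.$$
By continuity of translation and dominated convergence, $\vartheta\mapsto\psi_\vartheta$ is continuous into $L^1(\mathbb R^q)$. Since $\psi_\theta=0$,
$$E\big|E(\phi\mid A_{\theta_n,h_n})\big|\le\int|\psi_{\theta_n}|\to0.$$
Boundedness now gives (5.4).

**Step (iii). Mean of the cell statistic.** Let $P'$ be the law under which $Z$ and $(A,Y)$ have the same distributions as under $P$, but $Z$ and $Y$ are independent given $A$. Define
$$Tf(z,y)=E\{f(Z,y)\mid A=A(z)\},\qquad T'f(z,y)=E\{f(z,Y)\mid A=A(z)\}.$$
Under $P'$ these are the conditional expectations given $(A,Y)$ and given $Z$, and they commute. Put
$$M(f)=Pf-P'f=P(f-Tf)=P(f-T'f).$$
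Conditioning on the cell labels shows that
$$E\hat M(f)=M(\kappa f).\tag{5.5}$$

For $a\in[-1,1]^q$, let $\chi_a(z)$ indicate that $\lfloor U_\theta/h+a\rfloor=A$. Then $\int\chi_a\,da=1$. Also $\omega=\int a\chi_a\,da$ has coordinates equal to $\frac12$ minus the fractional parts of the coordinates of $U_\theta/h$. Define
$$\bar P(dz,dy)=\int\chi_a(z)\,P_{\theta,ha}(dz,dy)\,da.$$
This law has design $F$, and its link is the Lebesgue average of $G$ over the cell. So $Z$ and $Y$ are independent given $A$ under $\bar P$ too.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For small $\delta$, convexity and (2.3) give
$$H^2(P,\bar P)\le\int_{[-1,1]^q}H^2(P,P_{\theta,ha})\,da\le C\delta^2.$$
The laws $P'$ and $\bar P$ have the same conditional distribution of $Z$ given $(A,Y)$. Their Hellinger distance therefore equals that of their $(A,Y)$ marginals, which is at most $H(P,\bar P)$. Thus $H(P,P')\le C\delta$.

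Since $Tf$ and $T'f$ each have the same distribution under $P$ and $P'$, we deduce that
$$\max(\|Tf\|,\|T'f\|)\le\|f\|_{L^2(P')}\le\|f\|+C\delta\|f\|_\infty.\tag{5.6}$$
By the Cauchy–Schwarz inequality,
$$|M(f)|\le C\delta\,(\|f\|+\delta\|f\|_\infty).\tag{5.7}$$

For the rest of this step, consider sequences for which
$$\delta\to0,\qquad\|f_n\|=O(1),\qquad\delta\|f_n\|_\infty\to0.\tag{5.8}$$
If in addition $f_n\to f$ in $L^2(P)$, then
$$Tf_n\to E(f\mid U,Y),\qquad T'f_n\to E(f\mid Z)\quad\text{in }L^2(P).\tag{5.9}$$
For a fixed bounded product $a(z)b(y)$, this follows from (5.4) and the independence of $Z$ and $Y$ given $U$. Finite sums of such products are dense in $L^2(P)$, and (5.6) gives the general case.

Next we show that, under (5.8),
$$M(f_n)=-t^TP(\ell f_n)+O(h)+o(\delta),\tag{5.10}$$
and that
$$M(f_n)=-t^TP(\ell f)+o(\delta)\quad\text{if also }f_n\to f\text{ in }L^2(P).\tag{5.11}$$

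Write $dQ-dP=2\sqrt{dP}(\sqrt{dQ}-\sqrt{dP})+(\sqrt{dQ}-\sqrt{dP})^2$. Then (2.3) implies, uniformly in bounded $\phi$,
$$(P_{\theta,\alpha}-P)\phi=\xi^TP(S\phi)+o(|\xi|)\|\phi\|+O(|\xi|^2)\|\phi\|_\infty.$$
Put $\tilde f_n=f_n-Tf_n$. Conditional independence gives $\bar P\tilde f_n=0$, and so
$$
\begin{aligned}
M(f_n)&=\int(P-P_{\theta,ha})(\chi_a\tilde f_n)\,da\\
&=-t^TP(S_1\tilde f_n)-hP(\omega^TS_2\tilde f_n)+o(\delta).
\end{aligned}\tag{5.12}
$$
For fixed bounded $\phi$, the bound $H(P,P')\le C\delta$, the self-adjointness of $T$ under $P'$, and (5.9) give
$$P(\phi\,Tf_n)=P'(f_nT\phi)+o(1)=P\{f_nE(\phi\mid U,Y)\}+o(1).$$
The functions $f_n$ and $Tf_n$ are bounded in $L^2(P)$, so the relation between the outer terms extends to the components of $S_1$. Hence $P(S_1\tilde f_n)=P(\ell f_n)+o(1)$, which proves (5.10).

If $f_n$ converges, then $S_2\tilde f_n$ converges in $L^1(P)$, by (5.9). For (5.11) it remains to show that $P(\omega\phi)\to0$ for each $\phi\in L^1(P)$. Replace $\phi$ by $E(\phi\mid Z)$ and condition on $W$. As a function of $v$, $\omega$ is bounded and has mean zero on each cube of a grid of mesh $h$. Its integral against a fixed function in $L^1(\mathbb R^q)$ tends to zero, uniformly in the position of the grid, by approximation with continuous functions of compact support. Condition (2.2) and dominated convergence complete the argument.

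**Step (iv). The pilot estimator.** Put $w=\kappa/\lambda$. In both cases of Theorem 3.1, Step (i) shows that $w$ is uniformly bounded and that $1/w(Z)$ is bounded in probability. Moreover $\Lambda\le C\lambda$ and $(n\lambda)^{-1/2}\le h$. Define
$$\bar L(\theta)=\Big\{\sum_k4^{-k}M(w1_{R_k})^2\Big\}^{1/2}.$$
By (5.3) and (5.5),
$$E|L(\theta)-\bar L(\theta)|^{d+1}\le Ch^{d+1}.\tag{5.13}$$

Fix $K=\lceil|\theta_0|\rceil+2$. We claim that there are $c,x_0>0$ such that, for all large $n$,
$$\bar L(\theta)\ge c|t|\quad\text{whenever }|\theta|\le K\text{ and }|t|\ge x_0h.\tag{5.14}$$
Otherwise there is a subsequence along which $|t|/h\to\infty$, $\bar L(\theta)/|t|\to0$, $\theta\to\theta_1$ and $t/|t|\to e$.

Suppose $\theta_1=\theta_0$. Then (5.10) gives $P(w\,e^T\ell\,1_{R_k})\to0$ for each $k$. These indicators span a dense subspace, so $w\,e^T\ell\to0$ weakly in $L^2(P)$. In particular $P\{w(e^T\ell)^2\}\to0$. As $1/w$ is bounded in probability, $e^T\ell=0$, contrary to (2.4).

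Suppose $\theta_1\ne\theta_0$. For a dyadic interval $D$ put
$$\phi_D=P(Y\in D\mid Z)-P(Y\in D\mid U_{\theta_1}).$$
For large $m$ and $B\in\mathcal B_m$, the set $B\times D$ is a finite disjoint union of sets $R_k$. So $M(w1_{B\times D})\to0$. By (5.4) this quantity equals $P(w\phi_D1_B)+o(1)$. The preceding argument now gives $\phi_D=0$ for all $D$, contrary to (2.5). This proves (5.14).

By (5.13), (5.14) and Markov's inequality, for $x\ge\max(x_0,1)$,
$$
\begin{aligned}
&P\big\{L(\theta)\le\tfrac12c|t|\text{ at some grid point with }|\theta|\le K,\ |t|\ge xh\big\}\\
&\qquad\le C\sum_{|t|\ge xh}(h/|t|)^{d+1}\le C/x.
\end{aligned}\tag{5.15}
$$
At a grid point $\theta^*$ nearest to $\theta_0$, (5.7) and (5.13) give $L(\theta^*)=O_P(h)$. Hence $\hat K\le K-1$ with probability tending to one.

Taking $x=\log n$ in (5.15) shows that a grid point defining $\hat K$ is within $o_P(1)$ of $\theta_0$. So, with probability tending to one, $|\theta^*|\le\hat K+1\le K$ and $L(\tilde\theta)\le L(\theta^*)$. Theorem 3.1 now follows from (5.15).

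**Step (v). The bandwidth selector.** From now on $q\le2$, so that $nh_+^q\to\infty$. We condition on the pilot. By Theorem 3.1 it suffices to treat $\tilde\theta$ as an arbitrary deterministic sequence with $\tilde\theta-\theta_0=O(n^{-1/2})$.

The numbers $|\mathcal B_m|$ and $|\mathcal R_m|$ are $2^{O(m)}$. For $m\le m_n$ they are bounded by a power of $\log n$. By (5.3) and Chebyshev's inequality, the following event therefore has probability tending to one: for all $m\le m_n$ and $R\in\mathcal R_m$, the statistics $\hat D_m$, $\hat P(R)$ and $\hat c(R)$ are within $n^{-1/5}$ of their means given the first two parts of the sample. We work on this event.

Let $A_-$ and $A_+$ be the cells for bandwidths $h_-$ and $h_+$, and put $\mu_B=E(1_B\mid A_-)$. The conditional mean of $\hat D_m$ is
$$D_m=\sum_{B\in\mathcal B_m}P\{\kappa_-(\mu_B-\nu_B)^2\},$$
where $\kappa_-$ refers to $h_-$ and to the size of the third part.

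For fixed $B$, both $\mu_B$ and $E(1_B\mid A_+)$ converge to $E(1_B\mid U)$, by (5.4). Conditioning on cell counts and using (5.2) gives
$$E\|\nu_B-E(1_B\mid A_+)\|^2\le P\min\{1,C/(n\pi_+)\}\to0.$$
Thus $D_m\to0$ in probability for each fixed $m$, and so $\hat m\to\infty$ in probability.

Write $m=\hat m$ and $\epsilon=2^{-m^2/2}$. With probability tending to one, $D_m\le2\epsilon^2$. We bound $\sum_B\|\mu_B-\nu_B\|^2$ by splitting the cells $A_-$ into two groups.

On cells of probability at least $\epsilon/n$, (5.1) gives $\kappa_-\ge c\epsilon$. These cells contribute at most $C\epsilon$.

For the remaining cells, note that $\mu_B-\nu_B$ vanishes unless $|U_{\tilde\theta}|\le Cm$. That region meets at most $C(m/h_-)^q\le Cm^qn$ cells, since $q\le2$. Those of probability below $\epsilon/n$ contribute at most $Cm^q\epsilon|\mathcal B_m|$.

Hence, with probability tending to one,
$$\sum_{B\in\mathcal B_m}\|\mu_B-\nu_B\|\le2^{O(m)-m^2/4},\qquad m=\hat m.\tag{5.16}$$

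**Step (vi). The estimated score.** The mean of $\hat c_j(R)$ is $c_j(1_R)$, where
$$c_j(f)=-s^{-1}M_{\tilde\theta+se_j,\,h_+}(\kappa f).$$
Here $\delta\sim s$, $h_+=o(s)$ and $\|(1-\kappa)\ell_j\|\to0$. Since (5.10) holds for every sequence satisfying (5.8),
$$\sup\big\{|c_j(f)-P(\ell_jf)|:\ \|f\|\le1,\ \|f\|_\infty\le n^{1/5}\big\}\to0.\tag{5.17}$$

Let $\mathcal V$ be the span of the indicators of the retained rectangles. For large $n$ each has probability at least $\frac12|\mathcal R_{\hat m}|^{-2}$. Thus $\|f\|_\infty\le2^{O(\hat m)}\|f\|$ on $\mathcal V$.

The function $\sum_Rc_j(1_R)1_R/P(R)$ represents the functional $c_j$ on $\mathcal V$. It differs uniformly from $\hat\ell_j$ by $o(1)$, since $c_j(1_R)=O(1)$ by (5.7). By (5.17) it is also within $o(1)$, in $L^2(P)$, of the orthogonal projection of $\ell_j$ onto $\mathcal V$.

The complement of the retained rectangles has probability at most
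$$P\{Z\notin[-\hat m,\hat m)^p\}+2/|\mathcal R_{\hat m}|,$$
which tends to zero in probability. Martingale convergence therefore shows that the projection tends to $\ell_j$. We conclude that
$$\|\hat\ell-\ell\|=o_P(1),\qquad\|\hat\ell\|_\infty\le2^{O(\hat m)},\tag{5.18}$$
the latter with probability tending to one. Finally $\hat P(R)/P(R)\to1$ uniformly over retained rectangles. Hence $\hat I=P(\hat\ell\hat\ell^T)+o_P(1)=I+o_P(1)$.

**Step (vii). Bias of the correction.** Condition now on the whole first half of the sample. It suffices to treat deterministic sequences with $t=\tilde\theta-\theta_0=O(n^{-1/2})$, $m\to\infty$, $m\le m_n$ and $h=2^mh_-$, for which (5.16) and (5.18) hold. Let $f$ be the $j$th component of $\hat\ell$. Since $nh^q\to\infty$, we have $\kappa\to1$ in probability and $\kappa f\to\ell_j$ in $L^2(P)$.

Let $T_-$ and $M_-$ correspond to $h_-$, and put $\Delta=T_-f-Tf$. The partitions are nested, so $T\Delta=0$, and $\kappa$ is constant on the cells of both. Therefore
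$$E\hat M(f)=M(\kappa f)=M_-(\kappa f)+M(\kappa\Delta).$$
By (5.11), applied at bandwidth $h_-$, the first term is $-(It)_j+o(n^{-1/2})$.

For the second term, $f$ has the form $\sum_{B\in\mathcal B_m}1_B(z)f_B(y)$. Also $\nu_B$ is a function of $A$, because $h\le h_+$. Thus
$$\|\Delta\|\le\|f\|_\infty\sum_B\|\mu_B-E(\mu_B\mid A)\|\le\|f\|_\infty\sum_B\|\mu_B-\nu_B\|\le2^{O(m)-m^2/4}.$$
Since $\delta\le C2^mn^{-1/2}$, inequality (5.7) gives
$$|M(\kappa\Delta)|\le2^{O(m)-m^2/4}n^{-1/2}+2^{O(m)}n^{-1}=o(n^{-1/2}).$$
Consequently
$$E\hat M(\hat\ell)=-It+o(n^{-1/2}).\tag{5.19}$$

**Step (viii). Error about the mean.** Let $n'$ be the size of the second half, over which all sums below extend. Put $f^\circ=(1-T)(1-T')f$. By (2.7) and (5.9), $f^\circ\to\ell_j$ in $L^2(P)$.

The statistic $\hat M$ vanishes on functions of $z$ and on functions of $(A,y)$. Hence
$$n'\hat M(f)=\sum_if^\circ(X_i)-\sum_i\frac{f^\circ(X_i)}{N_i}-\sum_i\frac1{N_i}\sum_{k\ne i:\,A_k=A_i}f^\circ(Z_k,Y_i).\tag{5.20}$$
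After centring, the first sum is $\sum_i\ell_j(X_i)+o_P(n^{1/2})$. We show that each of the other two has variance $o(n)$.

By uniform integrability, $P\{(1-\kappa)(f^\circ)^2\}\to0$. By (5.6), the same holds under $P'$.

Condition on the cell labels. The conditional variance of the second sum has expectation at most $n'P\{(1-\kappa)(f^\circ)^2\}=o(n)$. Its conditional mean is the sum of $E(f^\circ\mid A)$ over the occupied cells. Deleting observation $i$ changes this by at most $|E(f^\circ\mid A=A_i)|$. By the Efron–Stein inequality and (2.7), the conditional mean has variance at most
$$n'\|E(f^\circ\mid A)\|^2\le n'\|f^\circ-\ell_j\|^2=o(n).$$

In the third sum we use $Tf^\circ=T'f^\circ=0$. Given the labels, its terms have mean zero. Two terms are uncorrelated unless they involve the same unordered pair of observations. An occupied cell therefore contributes at most $2E_{P'}\{(f^\circ)^2\mid A\}$ to the conditional variance. The expectation of the total is at most $2n'P'\{(1-\kappa)(f^\circ)^2\}=o(n)$.

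Combining (5.19) and (5.20),
$$\hat M_{\tilde\theta,\hat h}(\hat\ell)=\frac1{n'}\sum_i\ell(X_i)-I(\tilde\theta-\theta_0)+o_P(n^{-1/2}).$$
So (3.2) equals $\theta_0+(n')^{-1}\sum_iI^{-1}\ell(X_i)+o_P(n^{-1/2})$. Averaging over the two halves gives (2.6). $\square$

## 6. Proof of Theorem 4.1

**Step (i). Reduction to a local problem.** By Remark 2.3, conditions (2.2)–(2.5) hold if the gradients $\nabla g\{U_{\theta_0}(z)\}$, for $z\in(0,1)^p$, span $\mathbb R^q$. This property defines an open subset of $\mathcal T$. The subset is dense, since the gradient can be altered slightly near $q$ distinct points.

Put $h=n^{-\gamma}$. Let $\mathcal O_N$ consist of the triples for which $P(|\check\theta_n-\theta_0|>\epsilon_nh)>\frac13$ for some $n\ge N$. For fixed $n$ the law of the sample is continuous on $\mathcal T$ in total variation, so $\mathcal O_N$ is open. By Baire's theorem it suffices to prove that each $\mathcal O_N$ is dense.

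Fix $(\theta,\rho,g)\in\mathcal T$ and a small $\eta>0$. Constants below do not depend on $n$ or $\eta$.

**Step (ii). Two families of perturbations.** Choose $\theta'$ with $|\theta'-\theta|=\eta^2h$. Let $b$ be a smooth function supported in $[-1,1]^q$, with $\sum_{k\in\mathbb Z^q}b(u-k)^2=1$. For signs $\sigma_k=\pm1$, put
$$\beta_\sigma(u)=\sum_k\sigma_k\,b(u/h-k).$$
The sum is over the finitely many terms whose supports meet $U_{\theta'}([0,1]^p)$. Then $|\beta_\sigma|\le C$ and $|\nabla\beta_\sigma|\le C/h$. Under independent uniform signs, $\beta_\sigma\{U_{\theta'}(z)\}$ has mean zero and variance one for every $z$ in the cube.

Define
$$\zeta(z)=\frac{g(U_\theta)-g(U_{\theta'})}{\eta h},\qquad g_\sigma=g+\eta h\beta_\sigma,\qquad\rho_\sigma=c_\sigma^{-1}\rho\,\{1+\zeta\,\beta_\sigma(U_{\theta'})\},$$
where $c_\sigma$ normalizes the density. We have $|\zeta|\le C\eta$ and $c_\sigma=1+O(\eta)$. Thus all the triples
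$$(\theta,\rho_\sigma,g)\qquad\text{and}\qquad(\theta',\rho_\sigma,g_\sigma)\tag{6.1}$$
lie in $\mathcal T$, within $C\eta$ of $(\theta,\rho,g)$. Their regression functions differ by
$$g_\sigma(U_{\theta'})-g(U_\theta)=\eta h\{\beta_\sigma(U_{\theta'})-\zeta\}.\tag{6.2}$$

Give $\sigma$ prior probability proportional to $c_\sigma^n$. Let $\Pi_0$ and $\Pi_1$ be the resulting mixture laws of the sample for the two families in (6.1). They give the design points the same distribution. Given those points, the posterior probability of $\sigma$ is proportional to
$$\prod_{i=1}^n\big[1+\zeta(Z_i)\,\beta_\sigma\{U_{\theta'}(Z_i)\}\big].\tag{6.3}$$

**Step (iii). Distance between the mixtures.** Call observation $i$ *isolated* if none of the functions $b(\cdot/h-k)$ is nonzero at both $U_{\theta'}(Z_i)$ and another projected design point. Let $N^*$ count the observations that are not isolated. For every $\sigma$ the density of $U_{\theta'}$ is at most 2, so
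$$EN^*\le Cn^2h^q.$$

Condition on the design. Under $\Pi_0$ the responses are independent, with means $g\{U_\theta(Z_i)\}$. Under $\Pi_1$, (6.3) shows that each isolated response is independent of all the others.

The signs relevant to an isolated observation have posterior density $1+\zeta\beta_\sigma$ relative to uniform signs. The posterior mean of $\beta_\sigma$ at that observation is therefore $\zeta$. So the difference (6.2) has posterior mean zero there.

In the binary model, an isolated response consequently has the same conditional law under $\Pi_0$ and $\Pi_1$. In the normal model, the chi-squared divergence between its two laws is $E\exp(\tau\tau')-1$, where $\tau$ and $\tau'$ are independent posterior copies of (6.2). Since $E\tau=0$ and $|\tau|\le C\eta h$, this is at most $C\eta^4h^4$.

By convexity and (6.2), the remaining responses together contribute at most $C\eta^2h^2N^*$ to the conditional Kullback–Leibler divergence. Hence
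$$\operatorname{KL}(\Pi_1,\Pi_0)\le C\eta^2n^2h^{q+2}+C\eta^4nh^4,$$
where the last term is absent in the binary model. By the choice of $\gamma$, the bound is at most $C\eta^2$ in each model. Pinsker's inequality shows that $\Pi_0$ and $\Pi_1$ are within $C\eta$ in total variation.

**Step (iv). Conclusion.** Take $n\ge N$ so large that $\epsilon_n<\eta^2/2$. The events $\{|\check\theta_n-\theta|\le\epsilon_nh\}$ and $\{|\check\theta_n-\theta'|\le\epsilon_nh\}$ are then disjoint. Under at least one of the two mixtures, the error exceeds $\epsilon_nh$ with probability at least $(1-C\eta)/2$. For small $\eta$ this is greater than $\frac13$. Some triple in (6.1) therefore belongs to $\mathcal O_N$. Since $\eta$ may be arbitrarily small, $\mathcal O_N$ is dense. $\square$
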